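# THE INTERACTION ORDER OF CONTINUATION VALUES IN MATROID-CONSTRAINED RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuation-based methods for restless multi-armed bandits (RMABs) approximate a joint value function by interactions among a few arms at a time. We ask how many of the $N$ arms must interact to achieve error $\epsilon N$ at every state when the feasible sets form a matroid. For fixed discount and small fixed $\epsilon$, four standard matroid families give four different answers. Under uniform matroids, the Whittle continuation and the optimal value both have bounded order. Under graphic matroids, the Whittle continuation has bounded order, but the optimal value can require order $\Omega(N)$. Under laminar matroids, the optimal value has bounded order, but the worst-case order of the Whittle continuation is $(\log N)^{\Theta(1)}$. Under linear matroids, both can require order $\Omega(N)$. The upper bounds allow arbitrary finite-state arms, and the lower bounds are unconditional. Our main tool is a low-order approximation of the matroid greedy algorithm, derived from the half-plane property.

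## 1 INTRODUCTION

A restless bandit consists of independent controlled Markov chains, called arms, that compete for activation. Index policies give each arm a score depending on its own state and activate arms greedily (Whittle, 1988). The value of such a policy is generally not additive, because the state of one arm affects which other arms are served.

Anonymous (2027) studies this coupling under matroid constraints. That work shows that local scores can miss the optimal action, and compares feasible sets through the Whittle continuation value instead. To avoid an exponential table, it approximates the continuation by first- and second-order interactions. The approximation preserves almost all tested decisions on small uniform, laminar, graphic, and linear instances. Its decision-preservation result assumes that the approximation error is small.

We ask whether low-order structure persists as the number of arms grows, and whether the matroid matters. There is no evident locality to exploit, since a single activation can depend on every other arm. We also ask whether the Whittle continuation is easier to represent than the optimal value. Table 1 answers both questions.

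| Matroid family | Whittle continuation | Optimal value |
|---|---|---|
| Uniform | $O(1)$ | $O(1)$ |
| Laminar | $(\log N)^{\Theta(1)}$ | $O(1)$ |
| Graphic | $O(1)$ | $\Theta(N)$ |
| Linear (already over $\mathbb F_2$) | $\Theta(N)$ | $\Theta(N)$ |

Table 1: Worst-case interaction order needed for uniform error $\epsilon N$, for fixed discount and sufficiently small fixed $\epsilon$.

Thus neither value function is always the simpler one. Under graphic constraints, the Whittle continuation admits a polynomial number of interaction features, even when the optimal value needs interactions among a constant fraction of the arms. Under linear constraints, every continuation of sublinear order can misjudge a comparison whose true margin is $\Omega(N)$.

The upper bounds for the Whittle continuation follow from one theorem. It applies whenever the bases carry a probability distribution whose generating polynomial has the half-plane property and whose probabilities are not too small.

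## 2 Related Work

**Relaxations of restless bandits.** Lagrangian relaxation gives additive upper bounds on the optimal value (Whittle, 1988; Adelman & Mersereau, 2008). Bertsimas & Niño-Mora (2000) develop a hierarchy of relaxations that becomes exact at level $N$. With a cardinality budget and identical arms, time-dependent prices yield an $O(\sqrt N)$ gap (Zhang & Frazier, 2022). Our bound for the optimal value uses this relaxation-and-concentration approach, after a reduction that handles laminar families of unbounded depth.

**Factored value functions.** Sums of functions with small scope are standard approximations for factored MDPs (Guestrin et al., 2003). Qu et al. (2020) justify local approximations when agents interact along a fixed network. Allender et al. (2002) exclude compact approximations for general factored dynamics under a complexity assumption. In our setting the dynamics are independent and the coupling is global. Our lower bounds concern interaction order and need no complexity assumption.

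**Approximation of rank functions.** Every submodular function with values in $[0,1]$ has an approximation of degree $\widetilde O(\epsilon^{-4/5})$ with $\ell_2$ error $\epsilon$ under the uniform distribution (Feldman & Vondrák, 2015). Such an average guarantee does not control the states to which actions lead. Balcan & Harvey (2011) construct general matroids whose ranks are hard to learn multiplicatively. For graphs, Chazelle et al. (2005) estimate component counts and spanning-tree weight by local exploration. We approximate the whole greedy selection, at every input and beyond graphs, and then propagate the approximation through the dynamics.

**Sources of the techniques.** We combine the half-plane property (Choe et al., 2004) with Taylor truncation in a zero-free region (Barvinok, 2016). Our use of a lower bound on basis probabilities parallels the determinant argument of Lück (1994). The lower bounds adapt the parity-check instances of Bogdanov et al. (2002), the conflict graph of Feige et al. (1996), and the Ramsey argument of Yao (1981). They also use the small dimension of products of algebraic-geometry codes, which is familiar from cryptanalysis (Couvreur et al., 2017).

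## 3 Problem Setting

### 3.1 Restless Bandits and Local Scores

The arms $\mathcal E=\{1,\dots,N\}$ have a finite state space $\mathcal S$, actions $a_i\in\{0,1\}$, rewards $R_i(s_i,a_i)\in[0,1]$, and kernels $P_i(s_i'\mid s_i,a_i)$. Rewards add, transitions are conditionally independent, and the discount is $\gamma\in(0,1)$. The active set must be independent in a matroid $\mathcal M$ with rank function $r$. Write $\nu(A):=|A|-r(A)$.

A laminar matroid has constraints $|A\cap L|\le c_L$ for $L\in\mathcal L$, where any two members of $\mathcal L$ are nested or disjoint. The *depth* of $\mathcal L$ is the largest number of members containing one arm. Uniform matroids are laminar.

Given scores $d_i:\mathcal S\to\mathbb R$, the policy $\pi_d$ scans the arms of positive score in decreasing order, with ties resolved by label. It accepts every arm that keeps the selected set independent. The Whittle index $W_i(s)$ of an indexable arm is the activation penalty at which passivity becomes optimal in state $s$ of the single-arm problem. Taking $d_i=W_i$ gives the Whittle policy, whose value $V^W$ is the *Whittle continuation*. The optimal value is $V^\star$.

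### 3.2 Interaction Order

A function on $\mathcal S^N$ has *order at most $k$* if it is a sum of functions that each depend on at most $k$ arms. For binary states, this is polynomial degree. The order of a product is at most the sum of the orders. Define

$$\operatorname{ord}_\epsilon(V):=\min\{k:\ \|f-V\|_\infty\le\epsilon N\text{ for some }f\text{ of order at most }k\}.$$

A continuation $f$ scores a feasible set by

$$F_f(\mathbf s,A):=R(\mathbf s,A)+\gamma\,\mathbb E[f(\mathbf s')\mid\mathbf s,A].$$

Uniform error $\epsilon N$ therefore preserves every comparison whose margin exceeds $2\gamma\epsilon N$.

Throughout, $0<\epsilon<1$, and $H$ is the least positive integer with $\gamma^H/(1-\gamma)\le\epsilon/2$. Truncating any value after $H$ periods changes it by at most $\epsilon N/2$.

The upper bounds in Table 1 hold for all $N$ and $\epsilon$, with constants depending only on $\gamma$ and $\epsilon$. The lower bounds hold for infinitely many $N$ whenever $\epsilon\le10^{-10}\gamma$. Order $N$ always suffices. We have not optimized the constants.

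## 4 Low-Order Continuations

### 4.1 Stable Basis Distributions

Call a polynomial *stable* if it is nonzero whenever all variables have positive real part. For $\kappa\ge2$, call $\mathcal M$ *$\kappa$-stable* if some probability distribution $\mu$ on its bases satisfies

$$g(z):=\sum_B\mu(B)\prod_{i\in B}z_i\ \text{ is stable},\qquad \mu(B)\ge\kappa^{-N}\ \text{ for every basis }B.$$

We use three published facts. The first two are in Choe et al. (2004, Sections 2.4, 8, and 9), and the third is in Brändén (2007).

- **(S1)** Elementary symmetric polynomials are stable. So is $\det(\sum_i z_iv_iv_i^\top)$ when the real vectors $v_i$ span the ambient space.
- **(S2)** If all $\lambda_i\ge0$, then $\sum_i\lambda_i\partial_i$ maps a stable polynomial to a stable polynomial or to zero.
- **(S3)** A real, homogeneous, multiaffine stable polynomial satisfies $\partial_ig\,\partial_jg\ge g\,\partial_i\partial_jg$ on $\mathbb R^N$. In particular, for $g$ as above and $j\ne i$, the ratio $\partial_ig/g$ is nonincreasing in $z_j$ on the positive orthant.

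**Lemma 4.1.**

1. *Uniform and regular matroids, including graphic matroids, are $2$-stable.*
2. *A matroid represented over $\mathbb Q$ by integer vectors of Euclidean norm at most $b$, where $b\ge1$, is $2b^2$-stable.*
3. *A laminar matroid of depth $D\ge1$ is $eD$-stable. Every laminar matroid is $2e(1+\log_2N)^2$-stable.*

The proof is in Appendix A.1.

### 4.2 Approximating the Greedy Selector

**Proposition 4.2.** *Let $\mathcal M$ be $\kappa$-stable and $0<\eta\le1$. For any scores $d$, there are functions $p_i:\mathcal S^N\to[0,1]$ of order at most $\kappa^{8/\eta}$ such that*

$$\sum_i\big|p_i(\mathbf s)-\mathbb 1\{i\in\pi_d(\mathbf s)\}\big|\le\eta N\qquad\text{for every }\mathbf s.$$

*Proof.* Order all arms by score and the tie rule. Let $S_i$ be the set of predecessors of $i$, and let $B$ be the greedy basis for this order. Then $\pi_d(\mathbf s)=\{i\in B:d_i(s_i)>0\}$.

**Smoothing.** Set $\tau:=\kappa^{4/\eta}\ge16$. Let $z^S$ equal $\tau$ on $S$ and $1$ elsewhere. Since $g$ is multiaffine, we may define

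$$u_i:=\frac{\partial_ig}{g}(z^{S_i}),\qquad y_i:=\log_\tau\frac{g(z^{S_i\cup\{i\}})}{g(z^{S_i})}=\log_\tau\big(1+(\tau-1)u_i\big).$$

Here $u_i$ is the probability that $i\in B'$ when the basis $B'$ is drawn proportionally to $\mu(B')\tau^{|B'\cap S_i|}$. Hence $y_i\in[0,1]$. Telescoping and homogeneity give $\sum_iy_i=|B|$.

Fix $i\in B$ and send the coordinates in $B\cap S_i$ to infinity. By (S3), this cannot increase $\partial_ig/g$. In the limit, $B'$ is conditioned to contain $B\cap S_i$. That set spans $S_i$, so $B'\cap S_i=B\cap S_i$ and the remaining weights on $S_i$ have no effect. Therefore

$$u_i\ge\mu\big(i\in B'\mid B\cap S_i\subseteq B'\big).$$

By the chain rule, $\prod_{i\in B}u_i\ge\mu(B)\ge\kappa^{-N}$. Since $1+(\tau-1)u_i\ge\tau u_i$,

$$\sum_i\big|y_i-\mathbb 1\{i\in B\}\big|=2\sum_{i\in B}(1-y_i)\le2N\log_\tau\kappa=\frac{\eta N}{2}.\tag{1}$$

**Truncation.** Fix any arm $i$ and put $b_j:=\mathbb 1\{j\in S_i\}$. For complex $|\zeta|<1$, define

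$$z_j(\zeta):=1+\frac{2\zeta}{1-\zeta}\,b_j,\qquad u(\zeta):=\frac{\partial_ig}{g}(z(\zeta)).$$

Every $z_j(\zeta)$ has positive real part, so $u$ is analytic. Replacing $z_i=1$ by $w$ multiplies $g$ by $1+(w-1)u$, and this factor cannot vanish when $\operatorname{Re}w>0$. Thus $u=0$ or $\operatorname{Re}(1/u)\ge1$. In both cases $\operatorname{Re}u\ge0$ and $|u|\le1$. Using the principal logarithm,

$$Y(\zeta):=\log_\tau\big(1+(\tau-1)u(\zeta)\big)$$

is analytic on the unit disc and satisfies $|Y|\le1+\pi/(2\log\tau)\le2$.

At $\zeta_0:=(\tau-1)/(\tau+1)$ we have $Y(\zeta_0)=y_i$. Let $\widetilde y_i$ be the Taylor polynomial of $Y$ at zero of degree $k-1$, evaluated at $\zeta_0$. Take $k:=\lceil\tau\log(8\tau/\eta)\rceil$, which is at most $\tau^2=\kappa^{8/\eta}$. Cauchy's estimate gives

$$|\widetilde y_i-y_i|\le\frac{2\zeta_0^k}{1-\zeta_0}\le2\tau e^{-k/\tau}\le\frac\eta4.$$

The function $\log_\tau(1+(\tau-1)\partial_ig/g)$ has a real power series at $z=\mathbf 1$ that does not depend on $\mathbf s$. Each $z_j(\zeta)-1$ is $b_j$ times a fixed series with no constant term. Hence $\widetilde y_i$ is a fixed polynomial of degree at most $k-1$ in the $b_j$. Since $b_j$ depends only on $(s_i,s_j)$, each monomial depends on arm $i$ and at most $k-1$ other arms.

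The number $(\widetilde y_i+\eta/4)/(1+\eta/2)$ lies in $[0,1]$ and within $\eta/2$ of $y_i$. Let $p_i$ be its product with $\mathbb 1\{d_i(s_i)>0\}$. Then $p_i$ has order at most $k$, and (1) gives the error bound. □

### 4.3 From Selections to Continuation Values

The next lemma is a standard consequence of matroid exchange.

**Lemma 4.3.** *Changing one arm's state changes the action of at most one other arm under $\pi_d$.*

*Proof.* Let $i$ be the changed arm, and let $T_j$ be the predecessors of $j\ne i$ other than $i$. The action of $j$ can change only if $j\in\operatorname{span}(T_j\cup\{i\})\setminus\operatorname{span}(T_j)$. By exchange, $i\in\operatorname{span}(T_j\cup\{j\})\setminus\operatorname{span}(T_j)$. The prefixes are nested, so this holds for at most one $j$. □

**Theorem 4.4.** *If $\mathcal M$ is $\kappa$-stable, then for all arms and all local scores,*

$$\operatorname{ord}_\epsilon(V^{\pi_d})\le\kappa^{36H2^H/\epsilon}.$$

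*In particular, $\operatorname{ord}_\epsilon(V^W)$ is $O(1)$ for uniform, graphic, and bounded-depth laminar matroids, and is $(\log N)^{O(1)}$ for all laminar matroids.*

*Proof.* Apply Proposition 4.2 with $\eta:=\epsilon2^{-H-2}$, and let $k\le\kappa^{8/\eta}$ bound the resulting orders. Consider an auxiliary process that ignores the matroid and activates the arms independently with probabilities $p_i(\mathbf s)$. Let $f$ be its discounted $H$-period value.

Each arm's expected reward and next-state probabilities have order at most $k+1$. Next states are conditionally independent, so the transition operator maps a function of $m$ arms to a function of order at most $m(k+1)$. Hence $f$ has order at most $(k+1)^H\le\kappa^{9H/\eta}$.

Couple this process with $\pi_d$ from a common initial state. Use the same transition for an arm whenever its state and action agree in the two processes. Let $D_t$ be the expected number of arms whose state or action differs at time $t$, with $D_{-1}:=0$. Lemma 4.3 and Proposition 4.2 give

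$$D_t\le2D_{t-1}+\eta N.$$

The two $H$-period values differ by at most $\sum_{t<H}D_t\le2^{H+1}\eta N=\epsilon N/2$. Truncation contributes at most another $\epsilon N/2$. The special cases follow from Lemma 4.1. □

### 4.4 Optimal Values under Laminar Constraints

**Theorem 4.5.** *There is a constant $C(\gamma,\epsilon)$ such that $\operatorname{ord}_\epsilon(V^\star)\le C(\gamma,\epsilon)$ for all arms and every laminar matroid.*

*Proof sketch.* Up to a small loss, the constraints reduce to small blocks and a bounded-depth family of much larger sets. We solve the blocks exactly and put prices on the large sets. Concentration makes this relaxation nearly tight. Its value is a bounded-depth composition of sums and minima, which polynomials of bounded degree approximate. Appendix A.2 gives the complete proof. □

The reduction changes the rank of every set only slightly, but it can substantially change which arms a greedy scan selects. Proposition 5.3 shows that Theorem 4.5 is false for $V^W$.

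## 5 Limits of Low-Order Continuations

Call two distributions on $\mathcal S^N$ *$k$-indistinguishable* if their marginals agree on every set of $k$ arms. Every function of order at most $k$ has the same mean under both. Consequently,

$$\text{if the two means of }V\text{ differ by more than }2\epsilon N,\text{ then }\operatorname{ord}_\epsilon(V)>k.\tag{2}$$

Each statement below holds for every $\gamma\in(0,1)$ and infinitely many $N$.

### 5.1 Linear Matroids

**Proposition 5.1.** *There is an indexable binary-state RMAB, with a matroid represented over $\mathbb F_2$, such that $\operatorname{ord}_\epsilon(V^W)>N/25000$ for $\epsilon\le10^{-5}$.*

*Moreover, there is a feasible set $A$ with the following property. For every $f$ of order at most $N/25000$, some state $\mathbf s$ satisfies*

$$|F_{V^W}(\mathbf s,A)-F_{V^W}(\mathbf s,\emptyset)|\ge\gamma N/11000,$$

*while $F_f(\mathbf s,A)-F_f(\mathbf s,\emptyset)$ is zero or has the opposite sign.*

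*Proof sketch.* The state encodes a word from an algebraic-geometry code or from one of its cosets. The two cases are $\Omega(N)$-indistinguishable. The available arms have corank $\Omega(N)$ in the first case and span the matroid in the second. This determines whether it pays to activate a reserve basis. Appendix A.3 gives the complete proof. □

### 5.2 Graphic Matroids

**Proposition 5.2.** *There is a binary-state RMAB with a graphic matroid such that $\operatorname{ord}_\epsilon(V^\star)=\Omega(N)$ for $\epsilon\le10^{-10}\gamma$.*

*Proof sketch.* The controller irreversibly switches on edges of a star. Two chosen edges occasionally lie on a common cycle when the state marks their endpoints as conflicting. The optimal value then tracks the independence number of a conflict graph, which encodes a system of parity equations. Appendix A.4 gives the complete proof. □

### 5.3 Laminar Matroids

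**Proposition 5.3.** *There is an indexable finite-state RMAB with a laminar matroid such that $\operatorname{ord}_\epsilon(V^W)=\Omega(\sqrt{\log N})$ for $\epsilon\le\gamma/100$. Its state space grows with $N$.*

*Proof sketch.* Under a chain of prefix constraints, reversing priorities at any of about $\log_2N$ scales changes a constant fraction of the selected arms. The continuation therefore computes an OR over scales. A Ramsey argument reduces each interaction among $k$ arms to a function of fewer than $k$ scales. Appendix A.5 gives the complete proof. □

## 6 Conclusion

The matroid determines whether continuation values admit low-order approximations. A stable basis distribution with no very small probabilities suffices for every local-score policy. Linear matroids can force linear order. Graphic and laminar matroids separate the Whittle continuation from the optimal value in opposite directions.

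These results concern representation. The constants are large, and we do not prove that order two suffices or that a particular fitting procedure succeeds. Three questions remain open: the exponent of $\log N$ for laminar matroids, whether that growth occurs with binary states, and whether Proposition 5.1 holds over $\mathbb Q$. By Lemma 4.1 and Theorem 4.4, a rational example cannot use integer vectors of bounded norm.

## REFERENCES

D. Adelman and A. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 2008.

E. Allender, S. Arora, M. Kearns, C. Moore, and A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. *NIPS*, 2002.

Anonymous. Continuation-aware decisions for matroid-constrained restless bandits. Submission to ICLR, 2027.

M.-F. Balcan and N. Harvey. Learning submodular functions. *STOC*, 2011.

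A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

D. Bertsimas and J. Niño-Mora. Restless bandits, linear programming relaxations, and a primal-dual index heuristic. *Operations Research*, 2000.

A. Bogdanov, K. Obata, and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.

P. Brändén. Polynomials with the half-plane property and matroid theory. *Advances in Mathematics*, 2007.

B. Chazelle, R. Rubinfeld, and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM Journal on Computing*, 2005.

Y.-B. Choe, J. Oxley, A. Sokal, and D. Wagner. Homogeneous multivariate polynomials with the half-plane property. *Advances in Applied Mathematics*, 2004. arXiv:math/0202034.

A. Couvreur, I. Márquez-Corbella, and R. Pellikaan. Cryptanalysis of McEliece cryptosystem based on algebraic geometry codes and their subcodes. *IEEE Transactions on Information Theory*, 2017.

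U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 1996.

V. Feldman and J. Vondrák. Tight bounds on low-degree spectral concentration of submodular and XOS functions. *FOCS*, 2015. arXiv:1504.03391.

R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

A. Garcia and H. Stichtenoth. A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vladut bound. *Inventiones Mathematicae*, 1995.

C. Guestrin, D. Koller, R. Parr, and S. Venkataraman. Efficient solution algorithms for factored MDPs. *Journal of Artificial Intelligence Research*, 2003.

W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis*, 1994.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

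G. Qu, A. Wierman, and N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. *L4DC*, 2020.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

A. Yao. Should tables be sorted? *Journal of the ACM*, 1981.

X. Zhang and P. Frazier. Near-optimality for infinite-horizon restless bandits with many arms. arXiv:2203.15853, 2022.

## APPENDICES

## A REMAINING PROOFS

### A.1 Stable Distributions (Lemma 4.1)

For uniform and regular matroids, take $\mu$ uniform on the at most $2^N$ bases. Stability follows from (S1). In the regular case, apply Cauchy–Binet to a totally unimodular representation of full row rank.

For integer vectors, apply (S1) in an orthonormal basis of their span. The coefficient of a basis is its Gram determinant, an integer in $[1,b^{2N}]$. Normalizing gives $\mu(B)\ge(2b^2)^{-N}$.

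Now let $\mathcal M$ be laminar. Give each $L\in\mathcal L$ exactly $\nu(L)-\sum_{L'}\nu(L')$ *slots*, where $L'$ ranges over the maximal members strictly inside $L$. This number is nonnegative because rank is subadditive. A slot of $L$ may be matched to any arm in $L$.

The members contained in $L$ have $\nu(L)$ slots in total, and there are $\nu(\mathcal E)$ slots overall. A set $C$ is the complement of a basis exactly when $|C|=\nu(\mathcal E)$ and $|C\cap L|\ge\nu(L)$ for every $L$. By Hall's theorem and laminarity, this holds exactly when the slots have a perfect matching to $C$.

Suppose there is a family of sets, called *tiles*, such that each $L$ is partitioned into at most $\ell$ tiles and each arm lies in at most $D$ tiles. Fix these partitions. For a slot $\sigma$ of $L$ and $i\in L$, put $\lambda_{\sigma i}:=1/(\ell|J|)$, where $J$ is the tile containing $i$ in the partition of $L$. Put $\lambda_{\sigma i}:=0$ for $i\notin L$. Define

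$$g_0:=\prod_\sigma\Big(\sum_i\lambda_{\sigma i}\partial_i\Big)\,z_1\cdots z_N.$$

The coefficient of $\prod_{i\in B}z_i$ is the total weight of the perfect matchings from the slots to $\mathcal E\setminus B$. Thus $g_0$ is supported exactly on the bases, and it is stable by (S2). Also $g_0(\mathbf 1)\le1$, since $\sum_i\lambda_{\sigma i}\le1$ for every slot.

Fix a basis and one such matching. Assign each slot to the tile of its partition that contains its partner, and let $m_J$ slots be assigned to $J$. Permuting partners among these slots preserves validity and weight. Using $m!\ge x^me^{-x}$ with $x=|J|/D$, the coefficient is at least

$$\prod_J\frac{m_J!}{(\ell|J|)^{m_J}}\ge(\ell D)^{-\nu(\mathcal E)}\exp\Big(-\sum_J|J|/D\Big)\ge(e\ell D)^{-N}.$$

Hence $g_0/g_0(\mathbf 1)$ shows that $\mathcal M$ is $e\ell D$-stable.

For a family of depth $D$, take the members of $\mathcal L$ as tiles and $\ell=1$. In general, label the arms so that every $L$ is an interval, and take dyadic intervals as tiles. Then $D\le1+\log_2N$ and $\ell\le2(1+\log_2N)$ suffice. □

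### A.2 Laminar Optimal Values (Theorem 4.5)

Fix $q:=\lceil12H^2/\epsilon\rceil$.

**Lemma A.1 (Constraint reduction).** *There are an integer $m\le q^{4q^2}$, a partition of $\mathcal E$ into blocks of size at most $m$, and a family $\mathcal K\subseteq\mathcal L$ of depth at most $q^2$ with the following properties.*

1. *Each $L\in\mathcal K$ is a union of blocks and has $|L|>q^4m$. Also $\sum_{L\in\mathcal K}|L|\le qN$.*
2. *If $A$ meets every block in an independent set, then*

$$\nu(A)\le\sum_{L\in\mathcal K}\big(|A\cap L|-r(L)\big)^++3N/q.$$

*Proof.* Process $\mathcal L$ from smaller to larger sets. Mark $L$ if

$$\nu(L)-\sum_{L'}\nu(L')\ge|L|/q,$$

where $L'$ ranges over the maximal marked sets strictly inside $L$. Summed over marked sets, the left sides telescope to at most $N$. The marked sets therefore have total size at most $qN$.

Suppose $|A\cap L'|\le r(L')$ for all marked $L'$. For an unmarked $L$, we have $|L\setminus A|\ge\sum_{L'}\nu(L')>\nu(L)-|L|/q$. So every $L\in\mathcal L$ satisfies $|A\cap L|\le r(L)+|L|/q$.

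Let $I$ be a maximal independent subset of this $A$. Every arm of $A\setminus I$ lies in a member $L$ with $|I\cap L|=r(L)$. The maximal such members are disjoint, and summing over them gives

$$\nu(A)\le N/q.\tag{3}$$

Among the size ranges $(q^{4j},q^{4j+4}]$ with $0\le j<q^2$, choose one whose marked sets have total size at most $N/q$. Put $m:=q^{4j}$ and discard those sets. Also discard each marked set contained in more than $q^2$ marked sets, counting itself. By the bound on total size, these further sets cover at most $N/q$ arms.

Let $\mathcal K$ consist of the remaining marked sets of size greater than $q^4m$. The blocks are the maximal members of $\mathcal L$ of size at most $m$, together with singletons for the other arms. Property 1 follows.

For property 2, remove from $A$ the at most $2N/q$ arms in discarded sets. Then remove at most $(|A\cap L|-r(L))^+$ arms for each $L\in\mathcal K$ to satisfy its constraint. Marked sets of size at most $m$ lie inside blocks, so the remainder satisfies every marked constraint. Apply (3). □

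**Relaxation.** Let $V_H^\star$ be the optimal $H$-period value. For a block $J$ and $\lambda\in\mathbb R_{\ge0}^H$, define

$$U_J(\mathbf s,\lambda):=\max\ \mathbb E\sum_{t<H}\Big[\gamma^t\sum_{i\in J}R_i(s_{i,t},a_{i,t})-\lambda_t|A_t\cap J|\Big],$$

where the maximum is over block policies that choose independent subsets of $J$. This function depends on at most $m$ arms. For prices $w_L\in[0,H]^H$, put

$$\Lambda(\mathbf s,w):=\sum_{L\in\mathcal K}r(L)\|w_L\|_1+\sum_JU_J\Big(\mathbf s,\sum_{L\in\mathcal K:\,L\supseteq J}w_L\Big).$$

Weak duality gives $V_H^\star(\mathbf s)\le\min_w\Lambda(\mathbf s,w)$.

The occupation measures of each block form a polytope. By the minimax theorem, there are block policies whose total expected discounted reward $v$ satisfies

$$\min_w\Lambda(\mathbf s,w)=v-H\sum_{t<H}\sum_{L\in\mathcal K}\big(\mathbb E|A_t\cap L|-r(L)\big)^+.$$

Run these policies independently. Then $\operatorname{Var}|A_t\cap L|\le m|L|\le|L|^2/q^4$, so Lemma A.1 gives

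$$\mathbb E\,\nu(A_t)\le\sum_{L\in\mathcal K}\big(\mathbb E|A_t\cap L|-r(L)\big)^++4N/q.$$

A feasible controller can simulate this system and activate a maximal independent subset of $A_t$. Each simulated arm follows its real copy until their actions first differ, and is simulated separately afterward. At most $\sum_t\nu(A_t)$ arms separate, and each loses at most $H$. Therefore

$$0\le\min_w\Lambda(\mathbf s,w)-V_H^\star(\mathbf s)\le4H^2N/q.\tag{4}$$

**Polynomial approximation.** Restrict every $w_L$ to the grid $\mathcal G:=\{0,q^{-2},2q^{-2},\dots,H\}^H$. The function $\Lambda$ is $|L|$-Lipschitz in each coordinate of $w_L$, so its minimum rises by at most $HN/q$.

The blocks and the members of $\mathcal K$ form a forest under inclusion. The grid minimum is the sum of $U_C(\mathbf s,0)$ over the roots $C$, where for $L\in\mathcal K$,

$$U_L(\mathbf s,\lambda):=\min_{w\in\mathcal G}\Big\{r(L)\|w\|_1+\sum_{C\text{ child of }L}U_C(\mathbf s,\lambda+w)\Big\}.$$

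By induction, $0\le U_C\le H|C|$. Each expression in braces, divided by $|L|$, thus lies in $[0,H^2+H]$.

By the Weierstrass theorem, some polynomial $Q$ is within $q^{-3}$ of the minimum function on $[-1,H^2+H+1]^{\mathcal G}$. It depends only on $q$ and $H$. Replace each minimum in the recursion by $|L|\,Q(\cdot/|L|)$.

The minimum is $1$-Lipschitz in the maximum norm. By induction, the error at a set $L$ of height $j\le q^2$ is at most $jq^{-3}|L|\le|L|/q$, and all arguments stay in the domain of approximation. The resulting function has order at most $m(\deg Q)^{q^2}$.

By (4), its distance from $V_H^\star$ is at most $(4H^2+H+1)N/q\le\epsilon N/2$. Adding the truncation error proves the theorem. □

### A.3 The Linear Construction (Proposition 5.1)

**Matroid.** Over $\mathbb F:=\mathbb F_{256}$ there are smooth projective curves of arbitrarily large genus $h$ with at least $(15-o(1))h$ rational points (Garcia & Stichtenoth, 1995). Choose distinct rational points $Q_\infty,Q_1,\dots,Q_n$, where $n:=10h+2$.

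Let $\mathsf L(j)$ be the space of functions whose only possible pole is at $Q_\infty$ and has order at most $j$. By Riemann–Roch, the space of any divisor of degree $j\ge2h-1$ has dimension $j+1-h$.

The space $\mathsf X:=\mathsf L(5h)\oplus\mathsf L(5h)$ has dimension $\rho:=8(8h+2)$ over $\mathbb F_2$. For $j\le n$ and $y\in\mathbb F$, consider the map

$$(f_1,f_2)\mapsto f_1(Q_j)+yf_2(Q_j).$$

Its eight binary coordinates are $\mathbb F_2$-linear functionals on $\mathsf X$. Make each one an *input arm*. Add a basis of the $\mathbb F_2$-dual of $\mathsf X$ as $\rho$ *reserve arms*. Feasibility is linear independence. Since $N=2048n+\rho$, we have $h\ge N/25000$ and $\rho\ge N/321$.

**Two distributions.** For $x\in\mathsf L(5h+1)$, put the input arms of the pairs $(j,x(Q_j))$ in state 1, and all other input arms in state 0. Let $\chi(x)$ be $\rho$ minus the rank of the input arms in state 1. This is the binary dimension of their common kernel. A nonzero member of $\mathsf L(10h+1)$ has fewer than $n$ zeros, so

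$$\chi(x)=8\dim_{\mathbb F}\{(f_1,f_2)\in\mathsf X:f_1+xf_2=0\}.$$

Fix $x_0\in\mathsf L(5h+1)\setminus\mathsf L(5h)$.

- If $x\in\mathsf L(3h)$, the kernel contains $(-xf_2,f_2)$ for every $f_2\in\mathsf L(2h)$. Hence $\chi(x)\ge8(h+1)\ge\rho/8$.
- If $x\in x_0+\mathsf L(3h)$, then $xf_2$ has pole order greater than $5h$ for every nonzero $f_2\in\mathsf L(5h)$. Hence $\chi(x)=0$.

The space $\mathsf L(3h)$ has dimension $2h+1$. Evaluation at any $h$ of the points $Q_j$ has a kernel of dimension $h+1$ by Riemann–Roch, so it is surjective. Drawing $x$ uniformly in the two cases therefore gives $h$-indistinguishable input states.

**Arms.** An input arm never changes state and earns $sa$, so its index is $s$. Put $\theta:=\gamma/32$. A reserve arm moves to state $\max\{s,a\}$ and has rewards

$$R(s,0)=\theta,\qquad R(0,1)=0,\qquad R(1,1)=1/2.$$

Its index in state 1 is $1/2-\theta$. In state 0 with penalty $w$, the gain from activating immediately, relative to never activating, is

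$$-\theta-w+\frac{\gamma}{1-\gamma}\,(1/2-\theta-w)^+.$$

Passivity is optimal exactly when this strictly decreasing expression is nonpositive. The arm is therefore indexable, and its index in state 0 is $\gamma/2-\theta\in(0,1/2-\theta)$.

**Values and comparisons.** Write $(x,0)$ and $(x,1)$ for the joint states with all reserve arms in state 0 and state 1, respectively. From either state, the Whittle policy selects a basis of the input arms in state 1 and completes it with $\chi(x)$ reserve arms. It then selects the same set forever. Hence

$$V^W(x,1)=\frac{(1+\theta)\rho-(1/2+\theta)\chi(x)}{1-\gamma},\qquad V^W(x,0)=V^W(x,1)-\frac{\chi(x)}2.$$

The two means of $V^W(x,1)$ differ by at least $\rho/16>2\cdot10^{-5}N$. By (2), $\operatorname{ord}_\epsilon(V^W)>h$.

Let $A$ be the set of reserve arms. At $\mathbf s=(x,0)$,

$$F_f(\mathbf s,A)-F_f(\mathbf s,\emptyset)=-\theta\rho+\gamma\,[f(x,1)-f(x,0)].$$

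For $f=V^W$, this is at least $\gamma\rho/32$ in the first case and equals $-\gamma\rho/32$ in the second. For $f$ of order at most $h$, its two means coincide. It therefore cannot be positive throughout the first case and negative throughout the second. Finally, $\gamma\rho/32\ge\gamma N/11000$. □

### A.4 The Graphic Construction (Proposition 5.2)

**Parity equations.** There are $c_0>0$ and arbitrarily large $m$ for which some $m\times(m/2)$ matrix $Z$ over $\mathbb F_2$ has the following properties. Each row has three ones, each column has six ones, and any $\lfloor c_0m\rfloor$ rows are independent. Such matrices are transposed parity-check matrices of $(3,6)$-regular codes with linear distance (Gallager, 1963).

The column space $C$ has at most $2^{m/2}$ elements, and a Hamming ball of radius $m/10$ has at most $2^{0.47m}$ elements. Some $b^0$ is therefore at distance greater than $m/10$ from $C$. The uniform distributions on $C$ and on $b^0+C$ are both uniform on every $\lfloor c_0m\rfloor$ coordinates.

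Form a graph $G$ with four vertices for each equation of $Zx=b$, one for each assignment to its first two variables. Given $b$, each vertex extends uniquely to a satisfying assignment of that equation. Join two distinct vertices if their equations share a variable. Then $G$ does not depend on $b$, has maximum degree at most $63$, and has at most $126m$ edges.

Let $G_b$ keep the edges whose two assignments conflict. Its independence number $\alpha(G_b)$ is the largest number of simultaneously satisfiable equations. Thus $\alpha(G_b)=m$ for $b\in C$, and $\alpha(G_b)\le0.9m$ for $b\in b^0+C$.

**Matroid and arms.** Add a new vertex and join it to every vertex of $G$ by a *spoke*. Subdivide each edge of $G$ into an *input arm* and a *noise arm*. Feasible sets are the forests of this graph, and $N\le256m$. Call state 1 *on*, and put $\beta:=10^{-6}$.

- An input arm keeps its state and earns $sa$.
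- A noise arm earns $sa$. Its next state is an independent Bernoulli$(\beta)$ variable.
- A spoke moves to state $\max\{s,a\}$. It earns $1-\beta$ in state 0 under either action, and earns $a$ in state 1.

In the state $\mathbf s(b)$, exactly the input arms of $G_b$ are on. Each arm's state depends on at most two coordinates of $b$. The two distributions of $\mathbf s(b)$ are therefore $\lfloor c_0m/2\rfloor$-indistinguishable.

**Optimal value.** Let $e_b$ be the number of edges of $G_b$, and let $e_b(U)$ count those inside $U\subseteq V(G)$. Let $O_U$ consist of the spokes to $U$, the on input arms, and the on arms of a fresh noise sample. Define

$$\Psi_b(U):=\mathbb E\,r(O_U)+(1-\beta)(4m-|U|).$$

At any time $t\ge1$, the set of on spokes is independent of the current noise. The expected reward is thus at most $\max_U\Psi_b(U)$. At time 0, the reward is at most $e_b+4m(1-\beta)$.

One policy attains all these bounds. At time 0, it activates the on input arms and the spokes to a maximizing $U$, which together form a forest. Afterward, it activates a basis of the on arms. Hence

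$$V^\star(\mathbf s(b))=e_b+4m(1-\beta)+\frac{\gamma}{1-\gamma}\max_U\Psi_b(U).$$

Call an edge of $G_b$ *open* if its noise arm is on. Then $\nu(O_U)$ is the cycle rank of the graph formed by the open edges and the spokes to $U$. Let $X$ count the open edges that touch another open edge. Let $M$ count the other open edges that have both endpoints in $U$.

Deleting the $X$ edges leaves cycle rank exactly $M$. So both $\nu(O_U)$ and the number of open edges inside $U$ lie in $[M,M+X]$. It follows that

$$|\mathbb E\,\nu(O_U)-\beta e_b(U)|\le\mathbb EX\le126m\cdot124\beta^2\le0.016\beta m.$$

Also, $\max_U(|U|-e_b(U))=\alpha(G_b)$, since deleting an endpoint of each internal edge leaves an independent set. Substituting $r(O_U)=|O_U|-\nu(O_U)$ gives

$$V^\star(\mathbf s(b))=c_1+\frac{e_b}{1-\gamma}+\frac{\gamma\beta}{1-\gamma}\big(\alpha(G_b)+\xi_b\big),\qquad|\xi_b|\le0.016m,$$

where $c_1$ does not depend on $b$.

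The term $e_b$ has order one, so its two means agree. The means of $V^\star$ differ by at least $0.068\gamma\beta m>2\cdot10^{-10}\gamma N$. By (2), $\operatorname{ord}_\epsilon(V^\star)>\lfloor c_0m/2\rfloor=\Omega(N)$. □

### A.5 The Laminar Construction (Proposition 5.3)

**Matroid and arms.** Let $N=2^{n+1}$ and label the arms $0,\dots,N-1$. Impose

$$|A\cap\{0,\dots,2j-1\}|\le j\qquad(1\le j\le N/2).$$

Put $\xi:=\gamma/100$. Let $\mathcal Y\subset[1-\xi,1]$ be a finite set of *keys*, whose size is chosen below in terms of $N$ and $\gamma$ only. The states are the keys, a *bonus* state, and a *dead* state.

Passive rewards are zero. Activation earns $y$ at key $y$, earns $1/2$ in the bonus state, and earns zero in the dead state. An even-labelled arm activated at a key moves to the bonus state. Every other transition leads to the dead state.

With penalty $w$, the bonus state is worth $(1/2-w)^+-(-w)^+$ more than the dead state. This amount is nonnegative and vanishes for $w\ge1/2$. Hence every arm is indexable, with indices $y$, $1/2$, and $0$.

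**An OR over scales.** Identify $x\in\{0,1\}^n$ with the even integer $\sum_{l=1}^nx_l2^l$. Consider a state $\mathbf s_x$ with distinct keys that decrease as the bitwise sum $i\oplus x$ increases.

If $x=0$, the scan selects exactly the even arms. Otherwise, let $l\ge1$ be the highest nonzero bit of $x$. The scan visits consecutive blocks of length $2^{l+1}$ from left to right, taking the right half of each block first. By induction over blocks, it accepts that whole half. This fills the prefix ending with the block, so it rejects the left half. It thus selects $N/2$ arms, of which $N/4$ are even.

All resulting bonuses are collected in the next period, since their arms form an independent set. Therefore

$$\Big|V^W(\mathbf s_x)-\frac N2-\frac{\gamma N}4+\frac{\gamma N}8\operatorname{OR}(x)\Big|\le\frac{\xi N}2.\tag{5}$$

**Reduction to relative order.** Let $f$ have order at most $k$, where $k\ge1$, and suppose $\|f-V^W\|_\infty\le\epsilon N$. Since $0\le V^W\le3N/4$, we have $|f|\le N$. For $T\subseteq\mathcal E$, define

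$$f_T(\mathbf s_T):=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(\mathbf s_U,\text{ all other arms dead}).$$

Then $f=\sum_Tf_T$ and $|f_T|\le2^NN$. Moreover, $f_T=0$ whenever $|T|>k$. Round each $f_T$ to a nearest multiple of $\xi2^{-N}$. This changes the sum by at most $\xi$.

For each $j\le N$, color a $j$-subset of $\mathcal Y$ by the list of rounded values of $f_T$. The list runs over all $T$ of size $j$ and all assignments of the sorted keys to $T$. The number of possible colors depends only on $N$ and $\gamma$. By the finite Ramsey theorem, a sufficiently large $\mathcal Y$ contains $N$ keys whose $j$-subsets have a common color for each $j$.

Build every $\mathbf s_x$ from these keys. The rounded value of $f_T$ at $\mathbf s_x$ then depends only on the relative priority order within $T$.

The order of two arms depends only on the bit of $x$ at the highest position where their labels differ. At most $k-1$ positions arise from $k$ labels, because their binary trie has $k-1$ branching nodes. The rounded sum is therefore a polynomial in $x$ of degree at most $k-1$.

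By (5), an affine rescaling of this polynomial approximates $\operatorname{OR}$ with error at most

$$\frac{\epsilon N+\xi N/2+\xi}{\gamma N/8}<\frac13.$$

Every polynomial that approximates the $n$-bit OR within $1/3$ has degree $\Omega(\sqrt n)$ (Nisan & Szegedy, 1994). Hence $k=\Omega(\sqrt{\log N})$. □
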